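# How Many Clusters Does Approximate Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing each of $N$ data points by the centroid of its cluster gives a posterior that is cheap to sample. The existing guarantee requires the clusters to shrink as $N$ grows, and it does not say how many clusters the best partition needs. We show that, for smooth parametric models, this number is governed by the convexity of the score as a function of the data. If no linear combination of the score components is convex without being affine, a number of centroids independent of $N$ attains any prescribed KL accuracy. Otherwise, every partition with bounded KL error has at least of order $N^{1/4}$ clusters. We determine the exact order for binary logistic regression, which passes from one regime to the other at an explicit signal strength, and for all models with quadratic scores. When some score is strongly convex, we also find the exact asymptotic constant, and we prove that the compression ratio tends to one in five or more dimensions.

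## 1 Introduction

Each step of a standard Markov chain Monte Carlo (MCMC) sampler reads all $N$ observations. One remedy is to compress the data before sampling. Bayesian coresets keep a few observations and assign them weights (Huggins et al., 2016; Naik et al., 2022). Campbell (2024) gives conditions under which polylogarithmically many weighted points keep the KL error bounded.

Song (2021) proposed a scheme with no free weights: partition the data and replace every point by the centroid of its cluster. The output consists only of group means and counts, which is also what microaggregation releases. Song bounds the KL error by $O(N\delta^2)$ for clusters of radius $\delta$. For data with a density in $\mathbb R^d$, keeping this bound constant takes of order $\min\{N,N^{d/2}\}$ clusters.

Related analyses also seek homogeneous clusters. Li and Yang (2022) show that estimates from block means converge in generalized linear models as the blocks shrink. They correct the remaining bias by moving the representatives away from the means. Boedihardjo et al. (2024) bound the covariance lost through averaging. When only responses are averaged, optimal grouping reduces to a problem of $k$-means type (Javanmard et al., 2024).

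We ask for the smallest number of clusters, over *all* partitions, for which the centroid posterior is accurate. The error made in a cluster has a sign, and elongated clusters can sometimes be arranged so that their errors cancel. Our contributions are as follows.

- **A dichotomy.** Boundedly many clusters suffice if and only if every convex score is affine. A convex score whose Hessian reaches rank $r$ forces order $N^{\min\{1,r/4\}}$ clusters (Theorem 1).
- **Exact orders, attained by an algorithm.** Binary logistic regression needs either $\Theta(1)$ or $\Theta(N^{1/4})$ clusters in every dimension, with an explicit boundary between the cases (Corollary 2). For quadratic scores, the order is the value of a determinant maximization problem (Theorem 2).
- **An exact constant and a critical dimension.** If some score is strongly convex, the least KL error with $c$ clusters is asymptotic to an explicit multiple of $Nc^{-4/d}$. For $d\ge5$, all but $o(N)$ points must remain singletons (Theorem 3).

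Several ingredients come from earlier work. Banerjee et al. (2005) express Jensen gaps through Bregman divergences. The gain from pooling along non-convex directions is familiar in Bayesian persuasion (Rayo and Segal, 2010; Kamenica and Gentzkow, 2011). Our rounding uses the Shapley–Folkman argument (Starr, 1969). Theorem 3 builds on Zador's theorem and its firewall proof (Graf and Luschgy, 2000). The functional $\Phi$ in that theorem is the known constant for quantizing a distribution under one Bregman divergence (Liu and Belkin, 2016; Boutoille and Pagès, 2026).

Section 2 fixes notation. Section 3 presents the algorithm and the theorems, and Section 4 applies them. The proofs of the theorems are in the Appendix.

## 2 Notation

The data space $\mathcal X$ is a disjoint union of finitely many convex bodies in $\mathbb R^d$, called *classes*. In classification there is one class per label. A function on $\mathcal X$ is smooth, convex or affine if it is so on each class. Integrals over $\mathcal X$ are summed over the classes.

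The observations are $X=(x_1,\dots,x_N)$, the parameter is $\theta\in\Theta\subset\mathbb R^m$, and $\ell(x,\theta)=\ln p(x\mid\theta)$. A *partition* $\Pi$ divides the observations into clusters $\mathcal S_1,\dots,\mathcal S_c$, each within one class, with sizes $n_j$ and centroids $\mu_j$. We write $|\Pi|=c$. The exact and centroid posteriors are

$$
p(\theta\mid X)\propto p(\theta)\prod_{i=1}^N p(x_i\mid\theta),
\qquad
\tilde p_\Pi(\theta\mid X)\propto p(\theta)\prod_{j=1}^c p(\mu_j\mid\theta)^{n_j}.
$$

**Definition 1.** Let $\mathrm{KL}_\Pi=\mathrm{KL}\big(p(\theta\mid X)\,\Vert\,\tilde p_\Pi(\theta\mid X)\big)$. The *optimal number of clusters* is

$$
c_N(\varepsilon)=\min\{|\Pi|:\mathrm{KL}_\Pi\le\varepsilon\}.
$$

The partition into singletons shows that $c_N(\varepsilon)\le N$.

**Definition 2.** The *gap* of a smooth function $f$ and the *$k$-means cost* of $\Pi$ are

$$
G_\Pi(f)=\sum_i f(x_i)-\sum_j n_jf(\mu_j),
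\qquad
W_\Pi=\sum_j\sum_{i\in\mathcal S_j}\|x_i-\mu_j\|^2 .
$$

Write $D_f(x,\mu)=f(x)-f(\mu)-\nabla f(\mu)^\top(x-\mu)$. For any point $\mu$ in the class of $\mathcal S_j$,

$$
\sum_{i\in\mathcal S_j}f(x_i)-n_jf(\mu_j)=\sum_{i\in\mathcal S_j}D_f(x_i,\mu)-n_jD_f(\mu_j,\mu). \tag{1}
$$

Taking $\mu=\mu_j$ gives

$$
G_\Pi(f)=\sum_j\sum_{i\in\mathcal S_j}D_f(x_i,\mu_j),
\qquad
|G_\Pi(f)|\le\tfrac12\sup\|\nabla^2f\|\;W_\Pi. \tag{2}
$$

These definitions apply coordinatewise to vector-valued functions.

Matrix norms are operator norms, and $P_U$ is the orthogonal projection onto $U$. "Whp" means with probability tending to one as $N\to\infty$. We write $Y_N=\Omega_P(a_N)$ if $a_N/Y_N=O_P(1)$, and $Y_N\asymp_Pa_N$ if also $Y_N=O_P(a_N)$. Constants $C$ may change from line to line and never depend on $N$ or $\Pi$.

## 3 Methodology

The posterior has width of order $N^{-1/2}$. Centroid replacement moves it by roughly the gap of the score divided by $N$. An accurate partition must therefore bring this gap down to order $\sqrt N$.

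Two extreme cases show what can happen. The score of a Gaussian scale parameter is essentially $\|x\|^2$. Every cluster contributes a nonnegative gap, so typical clusters must have radius $O(N^{-1/4})$. The score of a regression slope is the product of a residual and a covariate, which is a saddle. Clusters stretched along one diagonal of the saddle have positive gaps, and clusters stretched along the other have negative gaps. Large clusters can then be combined into a partition with almost no total gap.

### 3.1 Computational overhead

One MCMC step for $\tilde p_\Pi$ uses $|\Pi|$ likelihood evaluations. Thus $c_N(\varepsilon)/N$ is the best possible ratio for both memory and cost per step. Given the maximum likelihood estimate $\hat\theta$, the algorithm below makes a bounded number of passes over the data and solves one linear program. When boundedly many clusters suffice, that program has bounded size.

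### 3.2 A balanced clustering algorithm

**Algorithm 1.** The inputs are the data, $\hat\theta$, an invertible matrix $A$, lengths $0<\delta\le h\le1$, and a finite set $\Xi$ of unit vectors.

1. Put $z_i=A^{-1}x_i$. Split each class into *blocks* by applying a cubic grid of side $h$ to the $z_i$.
2. In each block $b$, form candidate partitions $\Pi_{b,\xi}$ for $\xi\in\Xi\cup\{0\}$. For $\xi=0$, apply a cubic grid of side $\delta$ to the $z_i$. For $\xi\in\Xi$, apply such a grid to their projections onto $\xi^\perp$. We call the latter clusters *needles*.
3. Compute the gaps $\hat g_{b,\xi}$ of $\nabla_\theta\ell(\cdot,\hat\theta)$ under the candidates.
4. Choose probability vectors $\lambda_b=(\lambda_{b,\xi})_\xi$ minimizing $\|\sum_{b,\xi}\lambda_{b,\xi}\hat g_{b,\xi}\|_\infty$. Take a vertex of the polytope of all $\lambda$ that give the same vector sum.
5. Let each point in block $b$ independently draw a type $\xi\sim\lambda_b$. Put two points together if they have the same block $b$, the same type $\xi$, and the same cluster in $\Pi_{b,\xi}$.

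The polytope in Step 4 has one equality constraint per block and $m$ further ones. Hence at most $m$ blocks use more than one type. We call these blocks *fractional*.

### 3.3 Theoretical results

We make two assumptions throughout. The model need not be correctly specified.

**Assumption 1.** The observations are i.i.d. with a density $q$ that is continuous and strictly positive on $\mathcal X$.

**Assumption 2.** The set $\Theta$ is a convex body, and the prior density is continuous and strictly positive on it. The function $\ell$ is smooth on a neighborhood of $\mathcal X\times\Theta$. The function $\bar\ell(\theta)=\mathbb E\,\ell(x_1,\theta)$ has a unique maximizer $\theta_0$, which is interior, and $J=-\nabla^2\bar\ell(\theta_0)\succ0$.

Put

$$
s(x)=J^{-1/2}\nabla_\theta\ell(x,\theta_0),\qquad g_\Pi=G_\Pi(s).
$$

A *score* is any function $f_v=v^\top s$ with $v\in\mathbb R^m$. Convexity and Hessians of scores always refer to the data variable $x$.

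**Lemma 1.** There are a constant $a>0$ and random variables $T_N=O_P(1)$, not depending on the partition, with the following properties.

(a) Whp, every partition satisfies $\mathrm{KL}_\Pi\ge a\|g_\Pi\|^2/N-T_N$.

(b) For each $\eta\in(0,1)$ there is $w>0$ such that, whp, every partition with $W_\Pi\le wN$ satisfies

$$
\left|\sqrt{2\,\mathrm{KL}_\Pi}-\frac{\|g_\Pi\|}{\sqrt N}\right|
\le\eta\,\frac{\|g_\Pi\|}{\sqrt N}+T_N\frac{W_\Pi}{N}.
$$

We say that $f$ is *convex along* a subspace $U$ if $P_U\nabla^2f\,P_U\succeq0$ on $\mathcal X$, and *affine along* $U$ if this matrix vanishes on $\mathcal X$.

**Definition 3.** Let $r_-$ be the largest rank of $\nabla^2f(x)$ over all convex scores $f$ and all $x\in\mathcal X$. Let $r_+$ be the least codimension of a subspace $U\subset\mathbb R^d$ such that every score convex along $U$ is affine along $U$.

Such a subspace lies in the kernel of the Hessian of every convex score, so $r_-\le r_+$. If $r_-=0$, we can take $U=\mathbb R^d$, so $r_+=0$.

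**Theorem 1.** For every fixed $\varepsilon>0$,

$$
c_N(\varepsilon)=\Omega_P\big(N^{\min\{1,r_-/4\}}\big)
\qquad\text{and}\qquad
c_N(\varepsilon)=O_P\big(N^{\min\{1,r_+/4\}}\big).
$$

In particular, $c_N(\varepsilon)=O_P(1)$ if and only if every convex score is affine. In all other cases, $c_N(\varepsilon)=\Omega_P(N^{1/4})$.

For $r_+\le3$, Algorithm 1 attains the upper bound with $A=P_U+N^{-1/4}P_{U^\perp}$. The two bounds match whenever $r_+\le1$ or $r_-=d$. They can differ in other cases. The next theorem removes the difference for quadratic scores, and so covers Gaussian models with arbitrary structure in the mean and covariance.

**Theorem 2.** Suppose that each score $f_v$ has a constant Hessian $H_v$ on $\mathcal X$. Define

$$
\Delta_N=\max\Big\{\det(I+\sqrt N H_v)^{1/2}:\ \|v\|\le1,\ I+\sqrt NH_v\succeq0\Big\}.
$$

Then $c_N(\varepsilon)\asymp_P\min\{N,\Delta_N\}$ for every fixed $\varepsilon>0$.

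Zador's theorem for the cube (Graf and Luschgy, 2000, Theorem 6.2) states that the limit

$$
Q_d=\lim_{k\to\infty}k^{2/d}\inf_{|F|\le k}\int_{[0,1]^d}\operatorname{dist}(y,F)^2\,dy
$$

exists and lies in $(0,\infty)$. For smooth convex $f$, put

$$
\Phi(f)=\frac{Q_d}{2}\left(\int_{\mathcal X}(\det\nabla^2f)^{\frac1{d+2}}\,q^{\frac d{d+2}}\,dx\right)^{\frac{d+2}{d}},
$$

and let $\Phi_*=\max\{\Phi(f_v):\|v\|\le1,\ f_v\text{ convex}\}$.

**Theorem 3.** Suppose that some score has a positive definite Hessian throughout $\mathcal X$.

(a) If $c\to\infty$ and $c=o(N)$, then

$$
\min_{|\Pi|\le c}\mathrm{KL}_\Pi=\tfrac12\,Nc^{-4/d}\big(\Phi_*^2+o_P(1)\big).
$$

(b) If $d\le3$, then $c_N(\varepsilon)=(1+o_P(1))\big(\Phi_*^2N/(2\varepsilon)\big)^{d/4}$.

(c) If $d=4$, then $c_N(\varepsilon)\asymp_PN$. If $d\ge5$, then $c_N(\varepsilon)/N\to1$ in probability.

The same tools give the error of $k$-means, with no convexity hypothesis.

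**Corollary 1.** Let $c\to\infty$ and $c=o(N)$, and let $\Pi$ minimize $W_\Pi$ among partitions with at most $c$ clusters. Then $\mathrm{KL}_\Pi=\frac12Nc^{-4/d}(\|\bar g_0\|^2+o_P(1))$, where

$$
\bar g_0=\frac{Q_d}{2d}\left(\int q^{\frac d{d+2}}\right)^{2/d}\int\operatorname{tr}(\nabla^2s)\,q^{\frac d{d+2}} .
$$

When $\bar g_0\ne0$, the error of $k$-means therefore diverges for $1\ll c\ll N^{\min\{1,d/4\}}$, even if boundedly many well-chosen clusters would suffice.

## 4 Evaluation on Standard Models

We evaluate the theorems analytically, under Assumptions 1 and 2.

### 4.1 Bayesian logistic regression

Let $p(y=1\mid x)=\sigma(\alpha+\beta^\top x)$ with $\sigma(t)=1/(1+e^{-t})$, and let both classes be copies of one convex body. Suppose $\beta_0\ne0$, and let $[t_-,t_+]$ be the range of $t(x)=\alpha_0+\beta_0^\top x$.

**Corollary 2.** In every dimension, $c_N(\varepsilon)=O_P(1)$ if

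$$
t_-<0<t_+\quad\text{and}\quad t_+-t_->2\coth(t_+/2)-2\coth(t_-/2). \tag{3}
$$

If (3) fails, then $c_N(\varepsilon)\asymp_PN^{1/4}$.

*Proof.* The scores are $(y-\sigma(t))w$ with $w$ affine in $x$. They are all affine along $\beta_0^\perp$, so $r_+\le1$. It remains to decide whether some score is convex and not affine. The Hessian is

$$
-\sigma''(t)\,w\,\beta_0\beta_0^\top-\sigma'(t)\big(\beta_0\nabla w^\top+\nabla w\,\beta_0^\top\big).
$$

Its block on $\beta_0^\perp$ vanishes, so convexity forces $\nabla w$ to be a multiple of $\beta_0$. Write $w=a+bt$. The second derivative of the score in $t$ is

$$
\sigma'(t)\big[(a+bt)\tanh(t/2)-2b\big],
$$

which vanishes identically only if $a=b=0$.

If $0\notin(t_-,t_+)$, then $b=0$ and one of $a=\pm1$ give a convex score. Otherwise, examining $t$ near $0$ shows that a nonzero convex score has $b<0$, and we scale to $b=-1$. Convexity then means $(t-a)\tanh(t/2)\le2$ on $[t_-,t_+]$. The function $\omega(t)=t-2\coth(t/2)$ increases on each half-line, so this condition is $\omega(t_+)\le a\le\omega(t_-)$. Such an $a$ exists exactly when (3) fails. ∎

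For a symmetric range $[-T,T]$, the threshold solves $T\tanh(T/2)=2$, so $T\approx2.399$. Boundedly many centroids suffice exactly when the fitted probabilities extend beyond approximately $[0.083,0.917]$.

With $K$ labels, let $t=\alpha_0+\beta_0x\in\mathbb R^{K-1}$ and $\psi(t)=\ln(1+\sum_ke^{t_k})$. Up to affine terms, the scores are $\nabla\psi(t)^\top w$ with $w$ affine in $x$. They are affine along $\ker\beta_0$. The choice $w=t$ has Hessian $2\nabla^2\psi(0)\succ0$ in $t$ at the origin. Hence $r_-=r_+=\operatorname{rank}\beta_0$ whenever $\sup_x\|t(x)\|$ is below a constant depending on $K$. We call this the weak-signal case.

### 4.2 Bayesian linear regression and Gaussian models

In linear regression we cluster the pairs $x=(u,y)$. Let $e=y-\alpha_0-\beta_0^\top u$. With known noise variance, the scores are $e\,w(u)$ with $w$ affine. Their Hessians are indefinite unless $w$ is constant, so $r_+=0$. This agrees with the classical unbiasedness of regression on groups formed from the covariates (Prais and Aitchison, 1954). By contrast, $k$-means on $(u,y)$ has $\bar g_0\ne0$ whenever $\beta_0\ne0$, because the Laplacian of $e\,u$ is $-2\beta_0$.

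If the noise variance is unknown, $e^2$ is a score up to a constant. All scores remain affine along the level sets of $e$, so $r_-=r_+=1$.

For a Gaussian with unknown mean and covariance, $\|x\|^2$ is a score up to a constant, and Theorem 3 applies. The same holds for a Gaussian mixture with unknown weights, means and covariances, with $\Theta$ chosen to exclude relabelings. Indeed, the scores and constants span all products of a component responsibility with a quadratic polynomial, and the responsibilities sum to one.

The exponent need not be a multiple of $1/4$. Consider $\mathcal N(0,(I+\theta_1F_1+\theta_2F_2)^{-1})$ on $\mathbb R^3$, where

$$
F_1=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
F_2=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix},
$$

and let the data have second moment matrix $I$. We have $\det(I+aF_1+bF_2)=(1+b)(1+a-b^2)$, and positive semidefiniteness requires $b^2\le1+a$. For $|a|,|b|=O(\sqrt N)$, the maximum has order $N^{3/4}$. Theorem 2 gives $c_N(\varepsilon)\asymp_PN^{3/8}$.

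### 4.3 Results and Analysis

| Model | Order of $c_N(\varepsilon)$ |
|---|---|
| Linear regression, known variance | $1$ |
| Binary logistic regression, (3) holds | $1$ |
| Binary logistic regression, (3) fails | $N^{1/4}$ |
| Linear regression, unknown variance | $N^{1/4}$ |
| Structured Gaussian of Section 4.2 | $N^{3/8}$ |
| Logistic regression, $K$ labels, weak signal of rank $K-1$ | $N^{\min\{1,(K-1)/4\}}$ |
| Gaussian or Gaussian mixture, unknown covariances | $N^{\min\{1,d/4\}}$ |

These results are asymptotic in $N$ for a fixed model, and the constants in our construction are at least exponential in $d$. The lower bounds concern centroids weighted by their counts and do not apply to freely weighted coresets. They also measure posterior accuracy rather than prediction. Song (2021) reports nearly unchanged test errors alongside estimated KL divergences of about $10^4$ or more.

## 5 Conclusion

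Convex scores are the only obstruction to representing a regular posterior by boundedly many centroids. Without them, the errors of large clusters can be made to cancel. With them, the number of clusters grows polynomially, and in some common models almost no points can be merged. We have not determined the exact order for non-quadratic scores with $r_-<\min\{r_+,4\}$. In that case Theorem 1 gives only upper and lower bounds.

## Appendix

A linear change of parameter lets us assume $J=I$. It only replaces the norm in Step 4 by an equivalent one. Assumptions 1 and 2 give the standard rate $\|\hat\theta-\theta_0\|=O_P(N^{-1/2})$. We use three more lemmas, which are proved at the end together with Lemma 1.

**Lemma 2.** Let $Y_1,\dots,Y_N$ be i.i.d. in $\mathbb R^k\cup\{*\}$, with density at most $D$ on $\mathbb R^k$. Let $B\subset\mathbb R^k$ be a symmetric convex body. The law, $D$ and $B$ may depend on $N$. Whp, whenever $c$ translates of $B$ cover a fraction $\zeta$ of the $Y_i$,

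$$
\zeta^2\le2c\big(N^{-1}+2^kD\operatorname{vol}B\big).
$$

In the next two lemmas, $c\to\infty$ and $c=o(N)$.

**Lemma 3.** For every smooth convex $f$,

$$
\min_{|\Pi|\le c}G_\Pi(f)\ge Nc^{-2/d}\big(\Phi(f)-o_P(1)\big).
$$

Let $\mathfrak S$ be the set of continuous positive definite matrix fields $\Sigma$ on $\mathcal X$ with

$$
\int\det\big((d/Q_d)\Sigma\big)^{-1/2}dx\le1 .
$$

This set is convex, because $\det^{-1/2}$ is convex. Put $\bar G_\Sigma(f)=\frac12\int\operatorname{tr}(\Sigma\nabla^2f)\,q\,dx$.

**Lemma 4.** (a) If $f$ is smooth and convex, then $\inf_{\Sigma\in\mathfrak S}\bar G_\Sigma(f)\le\Phi(f)$. If $f$ is smooth and not convex, the infimum is $-\infty$.

(b) Fix $\Sigma\in\mathfrak S$, a smooth vector-valued $f$, and $\eta>0$. Whp, some partition with at most $c$ clusters satisfies

$$
\|G_\Pi(f)-Nc^{-2/d}\bar G_\Sigma(f)\|\le\eta Nc^{-2/d}.
$$

### Analysis of Algorithm 1

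Call a deterministic sequence of invertible matrices $A=A_N$ *admissible* if there are constants $\kappa\in(0,1)$ and $C_0$ with the following properties. First, $\|A\|\le C_0$. Second, for every $N$ and every unit vector $v$, there are $\gamma\ge0$, a unit vector $\xi$, and a ball $B\subset\mathcal X$ of radius $\kappa$ such that $M=A^\top\nabla^2f_v\,A$ satisfies

$$
\|M\|\le\gamma+\frac{C_0}{\sqrt N}\ \text{ on }\mathcal X,
\qquad
\xi^\top M\xi\le-\kappa\gamma+\frac{C_0}{\sqrt N}\ \text{ on }B. \tag{4}
$$

**Proposition 1.** Let $A_N$ be admissible and $k_N=1/|\det A_N|$. Then $c_N(\varepsilon)=O_P(k_N)$. If $k_N=o(N)$, then for each $\eta>0$ there are $h,\delta,\Xi$, independent of $N$, such that for large $N$ Algorithm 1 returns $O(k_N)$ clusters and has $\mathrm{KL}_\Pi\le\varepsilon$ with probability at least $1-\eta$.

*Proof.* Let $\Xi$ be a $\kappa/4$-net of the unit sphere. After halving $\kappa$ and doubling $C_0$, we may assume $\xi\in\Xi$ in (4). Constants $C$ in this proof do not depend on $h$ or $\delta$.

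In the $x$ coordinates, each grid cube has diameter at most $Ch$ and volume $h^d/k_N$. Hence there are at most $Ch^{-d}k_N$ blocks. Each candidate has at most $C(h/\delta)^d$ clusters, so the output has at most $C\delta^{-d}k_N$. For each direction, the total number of needles is at most

$$
c'=\frac{Ck_N}{h\delta^{d-1}} .
$$

*Step 1: one score at a time.* Fix a unit vector $v$, with $\gamma,\xi,B$ from (4). Call a block *active* if it has a data point in the ball concentric with $B$ of half the radius. For small $h$, all points of active blocks lie in $B$. Let $\Pi^v$ use $\Pi_{b,\xi}$ in active blocks and $\Pi_{b,0}$ elsewhere.

For $i\in\mathcal S_j$, let $e_i=A^{-1}(x_i-\mu_j)$. Then $D_{f_v}(x_i,\mu_j)=\frac12e_i^\top M(x')e_i$ for some $x'$ between $x_i$ and $\mu_j$. In inactive blocks, $\|e_i\|\le C\delta$. In active blocks, $e_i=\alpha_i\xi+y_i$ with $y_i\perp\xi$, $|\alpha_i|\le Ch$ and $\|y_i\|\le C\delta$. Using (4) and $2|\alpha_i|\|y_i\|\le\frac\kappa2\alpha_i^2+\frac2\kappa\|y_i\|^2$, we obtain

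$$
G_{\Pi^v}(f_v)\le\gamma\Big(-\frac\kappa4\sum_{i\text{ active}}\alpha_i^2+C\delta^2N\Big)+Ch^2\sqrt N. \tag{5}
$$

There is a constant $\zeta_0>0$ such that, whp, every ball of radius $\kappa/2$ in $\mathcal X$ contains at least $\zeta_0N$ observations. The active points with $|\alpha_i|\le\tau h$ have their $z_i$ in $c'$ translates of a cylinder of volume $C\tau h\delta^{d-1}$. The density of the $z_i$ is at most $C/k_N$. By Lemma 2, applied once for each $\xi\in\Xi$, the fraction $\zeta$ of such points satisfies

$$
\zeta^2\le2c'/N+C\tau .
$$

Fix $\tau$ so that $C\tau\le\zeta_0^2/8$. If $2c'/N>\zeta_0^2/8$, then $N=O(k_N)$ for fixed $h$ and $\delta$, and singletons prove the claim. Otherwise $\zeta\le\zeta_0/2$, so $\sum\alpha_i^2\ge\zeta_0\tau^2h^2N/2$. Choose $\delta/h$ to be a sufficiently small constant. The bracket in (5) is then negative. Whp,

$$
G_{\Pi^v}(f_v)\le Ch^2\sqrt N\quad\text{for all unit vectors }v. \tag{6}
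$$

*Step 2: all scores at once.* Let $g_{b,\xi}$ be the gap of $s$ under $\Pi_{b,\xi}$. As $\lambda$ varies, the vectors $\sum\lambda_{b,\xi}g_{b,\xi}$ form a compact convex set containing every $g_{\Pi^v}$. Let $y$ be its point nearest the origin. If $y\ne0$, take $v=y/\|y\|$. Then (6) gives

$$
\|y\|\le v^\top g_{\Pi^v}\le Ch^2\sqrt N .
$$

By (2), replacing $g_{b,\xi}$ by $\hat g_{b,\xi}$ moves each of these vectors by at most $Ch^2N\|\hat\theta-\theta_0\|$. The weights chosen by the algorithm therefore satisfy

$$
\Big\|\sum\lambda_{b,\xi}g_{b,\xi}\Big\|\le Ch^2\sqrt N\big(1+\sqrt N\|\hat\theta-\theta_0\|\big).
$$

*Step 3: rounding.* Each output cluster $\mathcal S'$ is a random subset of a candidate cluster $\mathcal S$. Applying (1) with reference point $\mu_{\mathcal S}$ gives

$$
g_\Pi=\sum_iD_s(x_i,\mu_{\mathcal S(i)})-\sum_{\mathcal S'}|\mathcal S'|\,D_s(\mu_{\mathcal S'},\mu_{\mathcal S}),
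$$

where $\mathcal S(i)$ is the candidate cluster selected by point $i$.

Condition on the data. The first sum has independent terms bounded by $Ch^2$, and its mean is $\sum\lambda_{b,\xi}g_{b,\xi}$. Its expected deviation from that mean is at most $Ch^2\sqrt N$.

In the second sum, only fractional blocks contribute, so there are at most $C$ terms. Given its size, $\mathcal S'$ is a uniform subset of $\mathcal S$. Hence $\mathbb E\big[|\mathcal S'|\,\|\mu_{\mathcal S'}-\mu_{\mathcal S}\|^2\big]\le(\operatorname{diam}\mathcal S)^2\le Ch^2$.

Thus $\|g_\Pi\|/\sqrt N\le h^2O_P(1)$, where the $O_P(1)$ bound does not depend on $h$. Also $W_\Pi\le Ch^2N$. For small $h$, Lemma 1(b) gives $\mathrm{KL}_\Pi\le h^4O_P(1)$. Choosing $h$ small in terms of $\varepsilon$ and $\eta$ completes the proof. ∎

### Proof of Theorem 1

*Upper bound.* Let $U$ attain $r_+$, and let $A=P_U+N^{-1/4}P_{U^\perp}$. Then $k_N=N^{r_+/4}$, and it suffices to check admissibility. For scores $f$ and $\tilde f$, define the matrix field

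$$
M_{f,\tilde f}=P_U\nabla^2f\,P_U+P_U\nabla^2\tilde f\,P_{U^\perp}+P_{U^\perp}\nabla^2\tilde f\,P_U .
$$

These fields form a finite-dimensional space, which we give the supremum norm.

Suppose such a field is positive semidefinite everywhere. Its $U^\perp$ block is zero, so its off-diagonal blocks vanish. Its $U$ block vanishes by the definition of $U$. Thus every nonzero field has a negative eigenvalue somewhere.

The unit sphere of this space is compact and equicontinuous. Hence there is $\kappa>0$ such that every field $M$ of norm $\gamma$ satisfies $\xi^\top M\xi\le-\kappa\gamma$, for some unit vector $\xi$, on some ball of radius $\kappa$ in $\mathcal X$. Finally,

$$
A^\top\nabla^2f\,A=M_{f,\,N^{-1/4}f}+N^{-1/2}P_{U^\perp}\nabla^2f\,P_{U^\perp}.
$$

This proves (4), and Proposition 1 applies.

The algorithm may use an estimate of $P_U$ with error $O_P(N^{-1/2})$, such as the one obtained from $\hat\theta$ in the regression examples. This moves all $z_i$ by $o_P(1)$. The bounds on the diameters, widths and numbers of clusters in Proposition 1 then hold with larger constants, and its proof is unchanged.

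*Lower bound.* Let $f$ be a convex score whose Hessian has rank $r=r_-\ge1$ at some point. There are an $r$-dimensional subspace $E$, a constant $\lambda>0$, and a closed ball $B$ in the interior of a class such that the $E$ block of $\nabla^2f$ is at least $\lambda I$ on $B$.

Take $x\in B$ and $\mu$ in the same class, and put $u=\nabla f(x)-\nabla f(\mu)$. For a small constant $\tau>0$, the point $x-\tau u$ stays in the class. Convexity and the upper bound on $\nabla^2f$ give

$$
0\le D_f(x-\tau u,\mu)\le D_f(x,\mu)-\tfrac\tau2\|u\|^2 .
$$

Let $Y_i=P_E\nabla f(x_i)$ if $x_i\in B$, and $Y_i=*$ otherwise. All terms in (2) are nonnegative, so

$$
G_\Pi(f)\ge\frac\tau2\sum_j\ \sum_{i\in\mathcal S_j,\ x_i\in B}\|Y_i-P_E\nabla f(\mu_j)\|^2. \tag{7}
$$

The map $x\mapsto(P_E\nabla f(x),P_{E^\perp}x)$ is injective on $B$, with Jacobian at least $\lambda^r$. Therefore $Y_i$ has a bounded density on $E$.

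Fix $\eta>0$. By Lemma 1(a), for large $N$ and with probability at least $1-\eta$, every partition with $\mathrm{KL}_\Pi\le\varepsilon$ has $G_\Pi(f)\le C\sqrt N$, where $C$ depends on $\eta$ and $\varepsilon$. Whp, a fixed positive fraction of the observations lies in $B$. By (7), at least half of their $Y_i$ lie in $|\Pi|$ balls of radius $CN^{-1/4}$ in $E$. Lemma 2 gives $1\le C|\Pi|(N^{-1}+N^{-r/4})$. ∎

### Proof of Theorem 2

Let $R=I+\sqrt NH_v$ attain $\Delta_N$. Since $v=0$ is feasible, $\det R\ge1$ and $R\succ0$.

*Lower bound.* By Lemma 1(a), uniformly over partitions with $\mathrm{KL}_\Pi\le\varepsilon$,

$$
\sum_j\sum_{i\in\mathcal S_j}(x_i-\mu_j)^\top R\,(x_i-\mu_j)=W_\Pi+2\sqrt N\,G_\Pi(f_v)=O_P(N).
$$

For a large constant $C$, with probability as close to one as desired, half of the observations thus lie in $|\Pi|$ translates of $\{y:y^\top Ry\le C\}$. This ellipsoid has volume $O(1/\Delta_N)$. Lemma 2 gives $|\Pi|=\Omega_P(\min\{N,\Delta_N\})$.

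*Upper bound.* Let $\|u\|\le1$. The derivative of $\ln\det R$ as $v$ moves toward $u$ is nonpositive, so

$$
\sqrt N\operatorname{tr}(R^{-1}H_u)\le\sqrt N\operatorname{tr}(R^{-1}H_v)=d-\operatorname{tr}R^{-1}.
$$

Put $A=R^{-1/2}$. The choice $u=0$ gives $\|A\|\le\sqrt d$. For a unit vector $u$, the matrix $M=AH_uA$ has trace at most $d/\sqrt N$. With $\gamma=d\max\{0,-\lambda_{\min}(M)\}$, it follows that

$$
\|M\|\le\gamma+\frac d{\sqrt N},\qquad\lambda_{\min}(M)\le-\frac\gamma d+\frac1{\sqrt N}.
$$

Hence $A$ is admissible, and $k_N=\Delta_N$. Proposition 1 applies. ∎

### Proof of Theorem 3

The strongly convex score and (2) give $\Phi_*>0$ and

$$
W_\Pi\le C\|g_\Pi\|\quad\text{for every }\Pi. \tag{8}
$$

So the last error term in Lemma 1(b) is $o_P(1)\|g_\Pi\|/\sqrt N$, uniformly in $\Pi$.

(a) Apply Lemma 3 to a score attaining $\Phi_*$. Uniformly over $|\Pi|\le c$,

$$
\|g_\Pi\|\ge Nc^{-2/d}(\Phi_*-o_P(1)).
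$$

If $W_\Pi\le wN$, Lemma 1(b) gives the required lower bound up to a factor $(1-\eta)^2$. If $W_\Pi>wN$, then (8) and Lemma 1(a) make $\mathrm{KL}_\Pi$ at least of order $N$, which is larger. Let $\eta\to0$.

For the upper bound, let $y$ be the point nearest the origin in the closure of the convex set $\{\bar G_\Sigma(s):\Sigma\in\mathfrak S\}$. If $y\ne0$, take $v=y/\|y\|$. By Lemma 4(a),

$$
\|y\|=\inf_{\Sigma\in\mathfrak S}\bar G_\Sigma(f_v)\le\Phi_* .
$$

For each $\eta>0$, Lemma 4(b) now gives, whp, a partition with $|\Pi|\le c$ and $\|g_\Pi\|\le Nc^{-2/d}(\Phi_*+\eta)$. By (8), $W_\Pi=o(N)$. Lemma 1(b) finishes the proof.

(b) For $d\le3$, both sequences $(1\pm\eta)(\Phi_*^2N/(2\varepsilon))^{d/4}$ are $o(N)$. By (a), the corresponding least errors converge to $\varepsilon(1\pm\eta)^{-4/d}$. These limits lie on opposite sides of $\varepsilon$.

(c) The case $d=4$ follows from Theorem 1. Let $d\ge5$, and let $\nu_i$ be the distance from $x_i$ to the nearest other observation in its class. For $n_j\ge2$,

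$$
\sum_{i\in\mathcal S_j}\|x_i-\mu_j\|^2=\frac1{2n_j}\sum_{i,i'\in\mathcal S_j}\|x_i-x_{i'}\|^2\ge\frac14\sum_{i\in\mathcal S_j}\nu_i^2 .
$$

If $\mathrm{KL}_\Pi\le\varepsilon$, then $W_\Pi=O_P(\sqrt N)$ by (8) and Lemma 1(a). So at most $O_P(N^{17/18})$ non-singleton points have $\nu_i>N^{-2/9}$. Also, $\mathbb P(\nu_i\le N^{-2/9})\le CN^{1-2d/9}\to0$. Hence all but $o_P(N)$ points are singletons. ∎

### Proof of Corollary 1

Let $f_0(x)=\|x\|^2$, so that $W_\Pi=G_\Pi(f_0)$. Lemma 4 gives $W_\Pi\le Nc^{-2/d}(\Phi(f_0)+o_P(1))$. For small $|\tau|$, the function $f_0+\tau f_v$ is convex. Lemma 3 then gives

$$
\tau\,G_\Pi(f_v)\ge Nc^{-2/d}\big(\Phi(f_0+\tau f_v)-\Phi(f_0)-o_P(1)\big).
$$

The derivative of $\Phi(f_0+\tau f_v)$ at $\tau=0$ is $v^\top\bar g_0$. Letting $\tau\to0$ from both sides yields $g_\Pi=Nc^{-2/d}(\bar g_0+o_P(1))$. Apply Lemma 1(b). ∎

### Proof of Lemma 1

Put $L(\theta)=\sum_i\ell(x_i,\theta)$ and $\Gamma(\theta)=G_\Pi(\ell(\cdot,\theta))$. The centroid log-likelihood is $\tilde L=L-\Gamma$. By (2), $\Gamma$ and its first two derivatives are bounded by $CW_\Pi\le CN$. For $\hat g=\nabla\Gamma(\hat\theta)$, we get

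$$
\|\hat g-g_\Pi\|\le CW_\Pi\|\hat\theta-\theta_0\| .
$$

It therefore suffices to prove both parts with $\hat g$ in place of $g_\Pi$ and a constant in place of $T_N$. We can then take $T_N=C(1+N\|\hat\theta-\theta_0\|^2)$.

We use Laplace's method in the following form. Suppose $F_N\to\bar\ell$ in $C^2(\Theta)$. For large $N$, $F_N$ has a unique maximizer $\theta_N\to\theta_0$, and $F_N(\theta)\le F_N(\theta_N)-\|\theta-\theta_N\|^2/C$ on $\Theta$. Dominated convergence gives

$$
N^{m/2}\int p(\theta)e^{N(F_N(\theta)-F_N(\theta_N))}d\theta\to(2\pi)^{m/2}p(\theta_0).
$$

It also shows that, under the density proportional to $pe^{NF_N}$, the moments of $\sqrt N(\theta-\theta_N)$ converge to standard Gaussian moments. This holds for every such sequence, so the approximation is uniform for large $N$ and small $C^2$ distance from $\bar\ell$. The uniform law of large numbers gives $L/N\to\bar\ell$ in $C^2(\Theta)$ in probability.

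(a) Let $Z=\int pe^L$ and $\tilde Z=\int pe^{\tilde L}$. Then

$$
\mathrm{KL}_\Pi=\mathbb E[\Gamma(\theta)\mid X]+\ln\tilde Z-\ln Z .
$$

We have $\nabla\tilde L(\hat\theta)=-\hat g$ and $\|\nabla^2\tilde L\|\le CN$. For a small constant $\tau>0$, the point $\theta'=\hat\theta-\tau\hat g/N$ lies whp in a fixed ball inside the interior of $\Theta$, and

$$
\tilde L(\theta')\ge\tilde L(\hat\theta)+\frac{\tau\|\hat g\|^2}{2N}.
$$

Restrict $\tilde Z$ to the ball of radius $N^{-1/2}$ around $\theta'$. Jensen's inequality removes the linear Taylor term and gives $\ln\tilde Z\ge\tilde L(\theta')-\frac m2\ln N-C$. Laplace's method gives

$$
\ln Z\le L(\hat\theta)-\tfrac m2\ln N+C,
\qquad
\mathbb E[\Gamma(\theta)\mid X]\ge\Gamma(\hat\theta)-\frac{C\|\hat g\|}{\sqrt N}-C .
$$

Combining these bounds yields $\mathrm{KL}_\Pi\ge\tau\|\hat g\|^2/(4N)-C$.

(b) For $t\in[0,1]$, let $\pi_t\propto pe^{L-t\Gamma}$. Taylor's formula for $t\mapsto\ln\mathbb E_{\pi_0}e^{-t\Gamma}$ gives

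$$
\mathrm{KL}_\Pi=\int_0^1(1-t)\operatorname{Var}_{\pi_t}(\Gamma)\,dt. \tag{9}
$$

For small $w$, Laplace's method applies uniformly to $(L-t\Gamma)/N$. Let $\theta_t$ be its maximizer. Strong concavity near $\theta_0$ gives $\|\theta_t-\hat\theta\|\le2\|\hat g\|/N$, and hence $\|\nabla\Gamma(\theta_t)-\hat g\|\le Cw\|\hat g\|$.

Expand $\Gamma$ to first order at $\theta_t$. The remainder has $L^2(\pi_t)$ norm at most $CW_\Pi/N$. For small $w$, whp and uniformly in $t$ and $\Pi$,

$$
\left|\sqrt{\operatorname{Var}_{\pi_t}(\Gamma)}-\frac{\|\hat g\|}{\sqrt N}\right|\le\eta\frac{\|\hat g\|}{\sqrt N}+C\frac{W_\Pi}N .
$$

By (9), $2\,\mathrm{KL}_\Pi$ is a weighted average of these variances. ∎

### Proof of Lemma 2

Put $V=2^kD\operatorname{vol}B$. Let $S$ count the ordered pairs $i\ne i'$ with $Y_i,Y_{i'}\in\mathbb R^k$ and $Y_i-Y_{i'}\in2B$. Then $\mathbb ES\le N^2V$, and

$$
\operatorname{Var}S\le2N^2V+4N^3V^2\le\tfrac6N(N+N^2V)^2 .
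$$

By Chebyshev's inequality, whp $N+S\le2(N+N^2V)$. Assign each covered point to one translate containing it, and let $n_1,\dots,n_c$ be the counts. Then

$$
(\zeta N)^2\le c\sum_jn_j^2\le c(N+S).\qquad\blacksquare
$$

### Proof of Lemma 3

Assume $\Phi(f)>0$, and fix a small $\eta>0$. Choose finitely many disjoint cubes $R$ inside the classes, matrices $0\prec H_R\preceq\nabla^2f$ on $R$, and numbers $0<q_R\le q$ on $R$. By continuity, we can arrange that

$$
\Psi=\sum_R\operatorname{vol}(R)\,u_R^{d/(d+2)},\qquad u_R=q_R(\det H_R)^{1/d},
$$

is within $\eta$ of the integral in $\Phi(f)$.

Let $\partial$ be the boundary of the unit cube, and let

$$
e_k=\inf_{|F|\le k}\int_{[0,1]^d}\operatorname{dist}(y,F\cup\partial)^2dy .
$$

The boundary has a net with $o(k)$ points and mesh $o(k^{-1/d})$. Adding this net to $F$ shows that $\liminf k^{2/d}e_k\ge Q_d$. Since $e_k$ is nonincreasing, there is $k_0\ge1$ such that

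$$
e_k\ge(Q_d-\eta)(k+k_0)^{-2/d}\quad\text{for all }k\ge0. \tag{10}
$$

Put $n=\eta c/k_0$. Tile each $R$ by cubes of the metric $H_R$ with Lebesgue volume $V_R=(\Psi/n)u_R^{-d/(d+2)}$. Keep the tiles contained in $R$. There are $(1-o(1))n$ of them in total. Rescale each tile to the unit cube, and write $y_i$ for its rescaled observations.

Fix $\eta'>0$. Call a tile *good* if

$$
\sum_i\varphi(y_i)\ge Nq_RV_R\Big(\int\varphi-\eta'\Big)
$$

for all functions $\varphi=\operatorname{dist}(\cdot,F\cup\partial)^2$. These functions are uniformly bounded and uniformly Lipschitz, so they have finite nets in the supremum norm. Since $NV_R\to\infty$, Chebyshev's inequality shows that each tile is good with probability $1-o(1)$, uniformly over tiles. Thus $(1-o_P(1))n$ tiles are good.

The function $t\mapsto D_f(x,x+t(\mu-x))$ is nondecreasing on $[0,1]$, since its derivative is $t(\mu-x)^\top\nabla^2f\,(\mu-x)$. So if $x$ lies in a tile and its centroid lies outside, moving the centroid along the segment to the tile boundary can only decrease $D_f$. Within the tile, $D_f$ is at least half the squared $H_R$ distance.

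A tile has squared side $V_R^{2/d}(\det H_R)^{1/d}$ in that metric. A good tile with $k$ centroids in its interior therefore contributes to $G_\Pi(f)$ at least

$$
\tfrac12Nu_RV_R^{1+2/d}(e_k-\eta')=\tfrac12N(\Psi/n)^{1+2/d}(e_k-\eta').
$$

The values of $k$ sum to at most $c$, and all other contributions are nonnegative. By (10) and Jensen's inequality,

$$
G_\Pi(f)\ge\tfrac12Nc^{-2/d}\Psi^{1+2/d}\Big[(Q_d-\eta)(1+\eta)^{-2/d}-(k_0/\eta)^{2/d}\eta'-o_P(1)\Big]
$$

uniformly over $|\Pi|\le c$. Let $\eta'\to0$ and then $\eta\to0$. ∎

### Proof of Lemma 4

(a) Suppose $f$ is convex, and put $H=\nabla^2f+\tau I$ with $\tau>0$. Let $\varrho$ be the probability density proportional to $(\det H)^{1/(d+2)}q^{d/(d+2)}$. The field

$$
\Sigma=(Q_d/d)\,\varrho^{-2/d}(\det H)^{1/d}H^{-1}
$$

belongs to $\mathfrak S$. Moreover,

$$
\bar G_\Sigma(f)\le\tfrac12\int\operatorname{tr}(\Sigma H)\,q=\Phi\big(f+\tau\|x\|^2/2\big).
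$$

Let $\tau\to0$.

If $f$ is not convex, then $\xi^\top\nabla^2f\,\xi<0$ on some ball, for some $\xi$. Let $\varphi\ge0$ be a continuous bump supported on that ball. Adding $t\varphi\,\xi\xi^\top$ to $\Sigma$ preserves membership in $\mathfrak S$, and sends $\bar G_\Sigma(f)$ to $-\infty$ as $t\to\infty$.

(b) We first construct an isotropic pattern. Take the Voronoi partition of the unit cube for a large, nearly optimal set $F$ in the definition of $Q_d$. Divide another unit cube into $(2^dd!)^d$ equal subcubes. Fill them with scaled copies of this partition, using each symmetry of the cube equally often. Averaging a symmetric matrix over these symmetries gives a multiple of $I$. We obtain a pattern of at most $k$ cells $E$, with geometric centers $\bar y_E$, such that

$$
\sum_E\int_E(y-\bar y_E)(y-\bar y_E)^\top dy=\frac{Q'}d\,k^{-2/d}I,
\qquad|Q'-Q_d|\le\eta .
$$

Cut each class by a fixed fine grid into convex pieces $R$ on which $\Sigma$, $q$ and $\nabla^2f$ vary by at most $\eta$. Let $\Sigma_R$ be one value of $\Sigma$ on $R$. Tile space periodically by the pattern, apply the linear map

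$$
(k/c)^{1/d}\big((d/Q_d)\Sigma_R\big)^{1/2},
$$

and cluster the observations in $R$ by the resulting cells.

Per unit volume, there are at most $c\det((d/Q_d)\Sigma_R)^{-1/2}$ cells, and their pooled second moment about their centers is $(Q'/Q_d)c^{-2/d}\Sigma_R$. For large $N$, the number of clusters is thus at most $(1+C\eta)c$. Cell diameters are $O(c^{-1/d})$. Tiles meeting the boundary of a piece contain $o_P(N)$ observations, so they contribute $o_P(Nc^{-2/d})$ to the gap.

For every other cell, apply (1) with $\mu$ equal to its geometric center. The first terms on the right of (1) add up to a sum of $N$ i.i.d. vectors of size $O(c^{-2/d})$. By Taylor expansion and Chebyshev's inequality, this sum is

$$
Nc^{-2/d}\big(\bar G_\Sigma(f)+O(\eta)+o_P(1)\big).
$$

By uniform continuity and positivity of $q$, the conditional mean of an observation in such a cell is within $o(c^{-1/d})$ of its geometric center, uniformly over cells. The second terms on the right of (1) therefore have total expected norm

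$$
O(c\cdot c^{-2/d})+o(Nc^{-2/d})=o(Nc^{-2/d}).
$$

Finally, run the construction with $c/(1+C\eta)$ in place of $c$, and rescale $\eta$. ∎
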